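Claude

*Autonomous unpublished manuscript*

Research Article

# Restarted Dai-Yuan and Fletcher-Reeves Methods Have Newton-Type Complexity, up to Logarithms, When the Hessian Has Few Scales

We study how much Hessian information a nonlinear conjugate gradient method can exploit. Suppose that the objective is bounded below, that its Hessian is bounded on the level set, and that the positive Hessian eigenvalues lie in $m$ intervals of bounded ratio. The intervals may be arbitrarily far apart and may move from point to point, so in dimension $n$ one can always take $m=n$. We run the Dai-Yuan or Fletcher-Reeves method with a polylogarithmic restart period $N$ and a strong Wolfe-Powell line search whose parameters are of order $N^{-5}$. For fixed $m$ and up to logarithmic factors, these methods find an $\varepsilon$-stationary point of a nonconvex function with Lipschitz Hessian in $O(\varepsilon^{-3/2})$ iterations. For a convex function with Lipschitz third derivative and bounded level set, they find an $\varepsilon$-minimizer in $O(\varepsilon^{-1/3})$ iterations. For strongly convex self-concordant functions, the iteration count depends only polylogarithmically on the condition number $\kappa$. In contrast, the angle-modified Dai-Liao method of Yao, Lu, and Wei, with the same restart and line search conditions, can need $\kappa^{1-o(1)}$ iterations on a quadratic in two variables.

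## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large instances of

$$\min\{f(x)\mid x\in R^n\}.\tag{1}$$

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The iteration is

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The step length $\alpha_k>0$ is usually required to satisfy the strong Wolfe-Powell (SWP) conditions

$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{3}$$

where $0<\delta<\sigma<1$. The Fletcher-Reeves (FR) [1] and Dai-Yuan (DY) [2] parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.\tag{4}$$

Both methods have a good global convergence theory [2, 3], but they can produce long runs of short steps [4]. To prevent this, Yao, Lu, and Wei [5] combined the angle factor of Wei et al. [6] with the secant correction of Dai and Liao [7]. Their MDL parameter is

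$$\beta_k^{\rm MDL}=(1-\cos\theta_k)\beta_k^{\rm DY}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t\ge0,\tag{5}$$

where $\theta_k$ is the angle between $g_k$ and $g_{k-1}$. They proved global convergence for $\sigma<1/3$. Their wider aim was a convergent CG method that is also efficient because it carries Hessian information. We ask whether a CG method can carry enough of this information to inherit the global complexity bounds of Newton's method.

The classical evidence is local. Cohen [8] proved $n$-step quadratic convergence of restarted CG near a nondegenerate minimizer, and Lenard [9] allowed inexact line searches. The constants depend on the conditioning. The global bounds known to us are those of first-order methods. Chan–Renous-Legoubin and Royer [10] match the $O(\varepsilon^{-2})$ bound of gradient descent by a modified restart test. The worst-case rates computed by Das Gupta et al. [11] for classical formulas do not improve on gradient descent. Karimi and Vavasis [12] obtain accelerated rates by switching to Nesterov's method when necessary.

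We answer the question positively for DY and FR when the Hessian has few scales. This means that its norm is at most $L$ on the level set and that, at each point, its positive eigenvalues lie in $m$ intervals of ratio $\omega$. The restart period $N$ is polylogarithmic, with exponent $m+2$, and $\delta,\sigma$ are of order $N^{-5}$. Let $\Delta=f(x_1)-\inf f<\infty$. Up to logarithmic factors, with constants depending on $m$ and $\omega$, we prove the following iteration bounds for every choice of SWP steps.

(i) If the Hessian is $M$-Lipschitz, then $1+\sqrt M\Delta\varepsilon^{-3/2}$ iterations give $\|g_k\|\le\varepsilon$ (Theorem 10). No convexity is needed. This is the order of the cubically regularized Newton method [13].

(ii) If $f$ is convex, its third derivative is $M$-Lipschitz, and the level set lies within distance $D_0$ of a minimizer, then $1+(MD_0^4/\varepsilon)^{1/3}$ iterations give $f(x_k)-\inf f\le\varepsilon$ (Theorem 11). This is the order of the basic third-order tensor method [14].

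(iii) If $f$ is self-concordant and $\mu$-strongly convex on the level set, then $\Delta+\lceil\log_2(\Delta/\varepsilon)\rceil$ iterations suffice (Theorem 12). The ratio $L/\mu$ enters only through logarithms. The dependence on $\Delta$ is that of the damped Newton method [15].

Without a restriction on the dimension or the spectrum, first-order methods attain the exponent $7/4$ in (i) [16], and no deterministic first-order method can improve on $12/7$ [17]. Newton-CG methods reach the exponent $3/2$ by solving linear systems with a frozen Hessian [18], and we do not improve their bounds. Our point is that the classical nonlinear recurrence, which moves to a new point after every search direction, already attains these orders. To our knowledge, this has not been proved for any method of the form (2)-(3).

We also show that MDL does not share this property (Theorem 14), and that a fixed restart period with a fixed $\sigma$ is insufficient for DY (Proposition 15).

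Section 2 describes the ideas behind the analysis and states the method. Section 3 proves the complexity bounds. Section 4 contains the lower bounds, and Section 5 draws conclusions.

## 2. Motivations and the Restarted Method

*2.1. Multiple Scales and Perturbed Lanczos Recurrences.* On a union of a few intervals of bounded ratio there are small residual polynomials whose degree depends only polylogarithmically on the separation of the intervals. Kelner et al. [19] exploited this structure for sums of noninteracting strongly convex functions, using a step length schedule built from the known scales. Davis et al. [20] interlace short and long gradient steps near degenerate minimizers. Lemma 7 below is the polynomial form of such a schedule. In our setting the scales are unknown, the eigenvectors may rotate, and negative eigenvalues are allowed.

Greenbaum [21] showed that a slightly perturbed Lanczos recurrence behaves like an exact one for a larger matrix with nearby eigenvalues. Paige [22] obtained an augmented stability theorem from the contraction $U(I+U)^{-1}$, where $U$ is the strictly upper triangular part of the Gram matrix of the computed vectors. We use Greenbaum's viewpoint, Paige's contraction, and the standard embedding of a contraction into a shift [23]. We claim no novelty for these devices or for their consequences under absolute error bounds.

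*2.2. Motivations.* An absolute error bound, of size proportional to the norm of the Hessian, hides the small eigenvalues. Applying it would force the steps to be shorter by a power of the condition number. We therefore need three further facts.

(a) Errors that are small in the Hessian norm cause only a small *relative* change in each eigenvalue (Theorem 6).

(b) Line search errors and small relative changes in $\beta_k$ have the same effect (Lemma 2 and Theorem 6).

(c) Negative eigenvalues can be removed from the analysis one scale at a time (Theorem 8).

Following (5), we write the parameter as a multiple of $\beta_k^{\rm DY}$. Our analysis applies when the multiplier stays close to one.

*2.3. The Restarted Method.* Fix an integer $N\ge2$ and $0<\delta<\sigma\le1/10$.

**Algorithm 1.**

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise find $\alpha_k$ satisfying (3), and set $x_{k+1}=x_k+\alpha_kd_k$.

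*Step 3.* If $N$ divides $k$, set $d_{k+1}=-g_{k+1}$. Otherwise use (2) with any

$$\beta_{k+1}=\psi_{k+1}\beta_{k+1}^{\rm DY},\qquad|\psi_{k+1}-1|\le3\sigma.\tag{6}$$

*Step 4.* Increase $k$ by one and return to Step 2.

A *cycle* consists of the $N$ steps between consecutive restarts. Put $\sigma_k=g_{k+1}^Td_k/g_k^Td_k$, so that $|\sigma_k|\le\sigma$. Within a cycle,

$$\frac{-g_k^Td_k}{\|g_k\|^2}=1+\frac{\psi_k\sigma_{k-1}}{1-\sigma_{k-1}}\in\left[1-\tfrac32\sigma,\,1+\tfrac32\sigma\right].\tag{7}$$

By induction, all directions are descent directions and all parameters in (6) are positive. Moreover,

$$\frac{\beta_{k+1}^{\rm FR}}{\beta_{k+1}^{\rm DY}}=(1-\sigma_k)\frac{-g_k^Td_k}{\|g_k\|^2}\in[1-3\sigma,1+3\sigma].$$

Thus Algorithm 1 includes restarted DY and restarted FR. It also includes MDL if its parameter is clipped to the range (6).

**Assumption A.** (i) The function $f$ is bounded below and twice continuously differentiable near $\Gamma=\{x:f(x)\le f(x_1)\}$, and $\|\nabla^2f(x)\|\le L$ on $\Gamma$.

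(ii) There are an integer $m\ge1$ and a number $\omega\ge1$ such that, for each $x\in\Gamma$, the positive eigenvalues of $\nabla^2f(x)$ lie in $m$ intervals $[\mu_j/\omega,\mu_j]$. The numbers $\mu_j$ may depend on $x$.

Part (ii) always holds with $m=n$ and $\omega=1$. It can also hold with small $m$ in large dimension. For example, adding a quadratic penalty for well-conditioned linear constraints to a well-conditioned convex function gives $m=2$, whatever the penalty weight.

For $\lambda>0$, call $(N,\sigma)$ *admissible for $\lambda$* if

$$N\ge\left[C_0\,\omega\ln\bigl(N(1+L/\lambda)\bigr)\right]^{m+2},\qquad\sigma\le\eta:=c_0N^{-5}.\tag{8}$$

Here $c_0$ is a sufficiently small absolute constant, and $C_0$ is a sufficiently large absolute constant chosen after it. For fixed $m$ and $\omega$, the first inequality holds once $N$ exceeds a constant multiple of $\ln^{m+2}(2+L/\lambda)$.

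## 3. Convergence Analysis

In the proofs of this section, the constants in $O(\cdot)$ are absolute. Matrix norms are operator norms unless marked as Frobenius norms, and $\|v\|_H^2=v^THv$.

*3.1. The Algebra of One Cycle.* Number the points of a complete cycle as $x_1,\dots,x_{N+1}$. For $k\le N$, define

$$b_k=\frac1{\|g_1\|^2\beta_2\cdots\beta_k},\qquad v_k=-b_kd_k,\qquad a_k=\frac{\alpha_k}{b_k},\qquad a=\sum_{k=1}^Na_k,\qquad b=\sum_{k=1}^Nb_k.\tag{9}$$

With $v_0=0$, we have $v_k=v_{k-1}+b_kg_k$ and $s_k=-a_kv_k$. Put $\gamma_k=g_k^Tv_k$ and, for $k<N$, $l_k=g_{k+1}^Tv_k$.

**Lemma 2.** *If $\sigma\le\eta$, then $\gamma_k=1+O(N\eta)$ and $l_k=O(\eta)$. The numbers $\gamma_k$, $\gamma_k-l_k$, and $b_k\|g_k\|^2$ lie in $[3/4,5/4]$. Furthermore,*

$$\|v_k\|^2\le2b,\qquad b\le\frac{5N}{4\min_{k\le N}\|g_k\|^2},\qquad f(x_1)-f(x_{N+1})\ge\tfrac34\delta a.\tag{10}$$

*Proof.* We have $\gamma_1=b_1\|g_1\|^2=1$ and $l_k=\sigma_k\gamma_k$. By (6),

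$$b_k\|g_k\|^2=\frac{(1-\sigma_{k-1})\gamma_{k-1}}{\psi_k},\qquad\gamma_k=l_{k-1}+b_k\|g_k\|^2=(1+O(\eta))\gamma_{k-1}.$$

This proves the first assertions and the bound on $b$. Next,

$$\|v_k\|^2-\|v_{k-1}\|^2=2b_k\gamma_k-b_k^2\|g_k\|^2\le2b_k.$$

The last inequality in (10) follows from (3) and $-g_k^Ts_k=a_k\gamma_k$. □

We now work with an arbitrary *pair of size $K$*. This consists of an $n\times K$ matrix $Q$ and an invertible upper bidiagonal $K\times K$ matrix $B$. Put $P=QB^{-1}$ and $T=B^TB$. Denote the columns of $Q$, $P$, and $QB^T$ by $q_k$, $p_k$, and $h_k$, and set

$$\gamma_k=B_{kk}\,p_k^Tq_k,\qquad l_k=-B_{k,k+1}\,p_k^Tq_{k+1},\qquad l_0=l_K=0.\tag{11}$$

For the pair built from a cycle in Section 3.3, these agree with the earlier $\gamma_k$ and $l_k$. From $Q=PB$ and the definition of $h_k$,

$$\|q_k\|^2=\gamma_k-l_{k-1},\qquad p_k^Th_k=\gamma_k-l_k.\tag{12}$$

**Lemma 3.** *For every pair there are upper triangular matrices $U,U',W,W'$ such that*

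$$Q^TQ=I+U+U'^T,\qquad P^TQB^T=I+W+W'^T,\tag{13}$$

$$UB^T=B^TW,\qquad U'B^{-1}=B^{-1}W',\qquad TU'-UT=B^T(W'-W)B.\tag{14}$$

*Their diagonal entries are $U_{kk}=-l_{k-1}$, $W_{kk}=-l_k$, and $U'_{kk}=W'_{kk}=\gamma_k-1$.*

*Proof.* Write $P^TQ=Y+X^T$, with $Y$ strictly upper triangular and $X$ upper triangular. Set

$$U=B^TY,\qquad W=YB^T,\qquad U'=XB-I,\qquad W'=BX-I.$$

All four are upper triangular, since $B^T$ has only one subdiagonal. The identities and the diagonal entries follow by multiplication, using $Q^TQ=B^TP^TQ$. □

The next lemma allows us to shift an indefinite Hessian.

**Lemma 4.** *Suppose that $|\gamma_k-1|,|l_k|\le\rho$ for all $k$, and that $|p_i^Th_j-p_j^Th_i|\le\rho/K$ for $i,j<K$. Let $\nu\ge0$, and let $\tilde B$ be the upper bidiagonal Cholesky factor of $\tilde T=T+\nu I$. Then the pair $(Q,\tilde B)$ satisfies $\tilde\gamma_k=1+O(K\rho)$ and $\tilde l_k=O(K\rho)$, uniformly in $\nu$.*

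*Proof.* By the first identity in (13), applied to both pairs, the matrices $U'-U$ and $D:=\tilde U-U=U'-\tilde U'$ are diagonal. In particular, $D_{kk}=\gamma_k-\tilde\gamma_k$. By (14),

$$\tilde B^T(\tilde W'-\tilde W)\tilde B=B^T(W'-W)B+\nu(U'-U)-\tilde TD-D\tilde T.\tag{15}$$

For $i<j$, (13) gives $(W'-W)_{ij}=p_j^Th_i-p_i^Th_j$. Hence the leading block of $W'-W$ of order $K-1$ has norm $O(\rho)$.

Fix $k<K$, and evaluate the quadratic forms in (15) at $\phi=\tilde B^{-1}e_k$. The last entry of $B\phi$ is zero, and

$$\|B\phi\|^2+\nu\|\phi\|^2=1,\qquad\phi^T\tilde TD\phi=(\tilde BD\tilde B^{-1})_{kk}=D_{kk}.$$

Therefore $\tilde\gamma_k-1+\tilde l_k=O(\rho)-2(\gamma_k-\tilde\gamma_k)$, that is, $\tilde\gamma_k-\tilde l_k=1+O(\rho)$. By (12), we also have $\tilde\gamma_{k+1}-\tilde l_k=\|q_{k+1}\|^2=1+O(\rho)$ and $\tilde\gamma_1=\gamma_1$. Subtracting and summing over $k$ proves the lemma. □

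*3.2. A Relative Backward Error Theorem.* Let $\mathcal H$ be the Hilbert space of square summable sequences in $R^n$. For an $n\times K$ matrix $G$ and an upper triangular matrix $X$ with diagonal entries of modulus less than $1/2$, define $\mathcal D(G,X):R^K\to\mathcal H$ by

$$\mathcal D(G,X)\phi=(GRS^j\phi)_{j\ge0},\qquad R=(I+X)^{-1},\qquad S=I-R.\tag{16}$$

The sequence is square summable because $S$ has spectral radius less than one.

**Lemma 5.** *Suppose that $G'^TG=I+X+X'^T$, where $X,X'$ are upper triangular. Suppose that their diagonal entries have modulus at most $\rho$, and that each column of $G-G'$ has norm at most $\rho$. If $K^3\rho$ is below a sufficiently small absolute constant, then $V=\mathcal D(G,X)$ and $V'=\mathcal D(G',X')$ satisfy*

$$V'^TV=I,\qquad V'=\Phi V$$

*for a self-adjoint operator $\Phi$ with $\|\Phi-I\|=O(K^3\rho)$.*

*Proof.* The diagonal of $G'^TG$ shows that the columns of $G$ and $G'$ have norm at most $2$. Comparing its $(i,j)$ and $(j,i)$ entries then gives $|X_{ij}-X'_{ij}|\le4\rho$. Thus $\|X-X'\|\le4K\rho$, and also $\|G-G'\|\le\sqrt K\rho$. With $\bar G=(G+G')/2$, taking symmetric parts gives

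$$I+X+X^T=\bar G^T\bar G+O(K\rho).$$

It follows that $\phi^T(I+X)\phi\ge\|\phi\|^2/3$ for all $\phi$, so $\|R\|\le3$. Since $S=XR$,

$$I-S^TS=R^T(I+X+X^T)R=(\bar GR)^T(\bar GR)+O(K\rho).$$

Consequently $\|S\|\le1+O(K\rho)$ and $\|GR\|\le3$.

Let $S_0$ be the strictly upper triangular part of $S$. Then $\|S-S_0\|=O(\rho)$ and $S_0^K=0$. For $j\le K$, both $\|S^j\|$ and $\|S_0^j\|$ are at most $2$. Hence $\|S^K\|=\|S^K-S_0^K\|=O(K\rho)\le1/2$, and $\sum_{j\ge0}\|S^j\|\le4K$. The same estimates hold for the primed matrices.

From $R-R'=R(X'-X)R'$, both $S-S'$ and $GR-G'R'$ have norm $O(K\rho)$. Also,

$$\sum_{j\ge0}\|S^j-S'^j\|\le\|S-S'\|\Bigl(\sum_{j\ge0}\|S^j\|\Bigr)\Bigl(\sum_{j\ge0}\|S'^j\|\Bigr)=O(K^3\rho).$$

Thus $E=V'-V$ has norm $O(K^3\rho)$.

The hypothesis gives $(G'R')^T(GR)=I-S'^TS$, so the series for $V'^TV$ telescopes to $I$. Hence $V^TE=I-V^TV$ is symmetric, $\|V\|\le2$, and $V^\dagger=(V^TV)^{-1}V^T$ has norm at most $2$. The operator

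$$\Phi=I+EV^\dagger+(EV^\dagger)^T-(V^\dagger)^T(V^TE)V^\dagger$$

has the required properties. □

**Theorem 6.** *Let $A$ be symmetric positive definite, and let a pair of size $K\ge2$ satisfy*

$$|\gamma_k-1|,\ |l_k|\le\rho\quad(k\le K),\qquad\|h_k-Ap_k\|_{A^{-1}}\le\rho\quad(k<K).$$

*If $K^3\rho$ is below a sufficiently small absolute constant, there are a bounded self-adjoint operator $\hat A$ on $\mathcal H$ and an isometry $\hat V:R^K\to\mathcal H$ such that*

$$\hat A\hat V\phi=\hat VT\phi\qquad\text{whenever }\phi_K=0.\tag{17}$$

*Every point of the spectrum of $\hat A$ equals $(1+O(K^3\rho))\mu$ for some eigenvalue $\mu$ of $A$. The constants do not depend on $n$ or on $A$.*

*Proof.* Apply Lemma 5 to the first identity in (13). For $V=\mathcal D(Q,U)$ and $V'=\mathcal D(Q,U')$, it gives $V'^TV=I$ and $V'=\Phi_1V$.

Let $\mathbf A$ act on $\mathcal H$ by applying $A$ to each component. By (14),

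$$\mathbf A^{-1/2}VB^T=\mathcal D(A^{-1/2}QB^T,W),\qquad\mathbf A^{1/2}V'B^{-1}=\mathcal D(A^{1/2}P,W').$$

By triangularity, the first $K-1$ columns of $\mathcal D(G,X)$ are obtained from the first $K-1$ columns of $G$ and the leading block of $X$. We may therefore apply Lemma 5 to the leading block of the second identity in (13). This gives $\Phi_2$ such that

$$\Phi_2\mathbf A^{-1/2}VB^T\chi=\mathbf A^{1/2}V'B^{-1}\chi\qquad\text{whenever }\chi_K=0.$$

Take $\chi=B\phi$. Then (17) holds with

$$\hat V=\Phi_1^{1/2}V,\qquad\hat A=\Phi_1^{1/2}\mathbf A^{1/2}\Phi_2^{-1}\mathbf A^{1/2}\Phi_1^{1/2},$$

and $\hat V^T\hat V=V'^TV=I$.

The spectrum of $\hat A$ is positive. For $z>0$, put $F=(\mathbf A+zI)^{-1/2}$. The operator $\hat A-zI$ is congruent to

$$F(\mathbf A-zI)F+F\mathbf A^{1/2}(\Phi_2^{-1}-I)\mathbf A^{1/2}F-zF(\Phi_1^{-1}-I)F.$$

The last two terms have norm $O(K^3\rho)$. The first has the spectrum $\{(\mu-z)/(\mu+z)\}$, where $\mu$ ranges over the eigenvalues of $A$. So $\hat A-zI$ is invertible unless $|\mu-z|=O(K^3\rho)(\mu+z)$ for some $\mu$. □

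*3.3. The Decrease in One Cycle.*

**Lemma 7.** *Let $0<\tau<1$, $\Omega\ge1$, and $0<\mu_0\le\dots\le\mu_m\le\mu_0/\tau$. Put $k_0=\lceil\Omega\ln(1/\tau)\rceil$. There is a real polynomial $\mathsf p$ of degree $(1+k_0)^{m+1}-1$ with $\mathsf p(0)=1$ and $|\mathsf p|\le\tau$ on every interval $[\mu_i/\Omega,\mu_i]$.*

*Proof.* Take $\mathsf p(\xi)=\prod_{j=0}^m(1-\xi/\mu_j)^{n_j}$ with $n_j=k_0(1+k_0)^j$. On the $i$th interval, the factors with $j>i$ have modulus at most one. The $i$th factor is at most $e^{-n_i/\Omega}\le\tau^{(1+k_0)^i}$. The product of the earlier factors has modulus at most $\tau^{-\sum_{j<i}n_j}=\tau^{1-(1+k_0)^i}$. □

The following theorem is the main step. It assumes only that one symmetric matrix approximately satisfies all the secant equations of a cycle.

**Theorem 8.** *Let $(N,\sigma)$ be admissible for $\lambda$. Let $A$ be symmetric with $\|A\|\le L$, and suppose that its eigenvalues greater than $\lambda$ lie in $m$ intervals $[\mu_j/\omega,\mu_j]$. Let either $H=\lambda I$, or $A\succeq0$ and $H=A+\lambda I$. If a complete cycle of Algorithm 1 satisfies*

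$$\|y_k-As_k\|_{H^{-1}}\le\eta\|s_k\|_H\qquad(1\le k\le N),\tag{18}$$

*then*

$$f(x_1)-f(x_{N+1})\ge\frac{\delta}{2N\lambda}\min_{k\le N}\|g_k\|^2.\tag{19}$$

*Proof.* By (10), it suffices to prove that $\lambda ab\ge1$. Suppose that $\lambda ab<1$. From now on write $L$ for $L+\lambda$, and put $\kappa=L/\lambda\ge1$. We may assume that $\lambda\le\mu_j\le L$ for all $j$.

Form the pair of size $N$ with

$$q_k=\sqrt{b_k}\,g_k,\qquad B_{kk}=(a_kb_k)^{-1/2},\qquad B_{k,k+1}=-(a_kb_{k+1})^{-1/2}.$$

Then $(B^{-1})_{jk}=\sqrt{b_ja_k}$ for $j\le k$. It follows that $p_k=\sqrt{a_k}\,v_k=-s_k/\sqrt{a_k}$, and that $h_k=-y_k/\sqrt{a_k}$ for $k<N$. The numbers (11) are those of Lemma 2. Since $\|B^{-1}\|_F^2\le ab$,

$$\|B^{-1}\|\le\lambda^{-1/2},\qquad T\succeq\lambda I.\tag{20}$$

For $k<N$, put $r_k=h_k-Ap_k$. By (18), $\|r_k\|_{H^{-1}}\le\eta\|p_k\|_H$, and by (10), $\lambda\|p_k\|^2\le2$. If $H=A+\lambda I$, then (12) gives $\|p_k\|_H^2\le5/4+\eta\|p_k\|_H^2+2$. For either choice of $H$, therefore,

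$$\|p_k\|_H\le2,\qquad\|r_k\|_{H^{-1}}\le2\eta,\qquad|p_i^Th_j-p_j^Th_i|\le8\eta\qquad(i,j,k<N).\tag{21}$$

The off-diagonal entries of the tridiagonal matrix $T$ are nonzero. For each real $z$, there is thus a unique vector $\pi(z)$ with first entry one such that the first $N-1$ entries of $(T-zI)\pi(z)$ vanish. At zero, $\pi_k(0)=\sqrt{b_k/b_1}$. Also $\|p_1\|^2=a_1b_1$ and $3/4\le p_1^Th_1\le La_1b_1+4\eta$. Hence

$$\|\pi(0)\|^2=\frac b{b_1}<\frac1{\lambda a_1b_1}\le2\kappa.\tag{22}$$

Write $u_{\le K}$ for the vector obtained from $u$ by setting all entries after the $K$th to zero. Call $z$ *$K$-good* if

$$\|\pi(z)_{\le K}\|\le\frac\eta\kappa\|\pi(z)\|.\tag{23}$$

A $K$-good number remains good when $K$ is decreased. Set

$$\tau=\frac{\eta}{8\kappa^{3/2}},\qquad D=\bigl(1+\lceil28\omega\ln(1/\tau)\rceil\bigr)^{m+1},\qquad J=\lceil\log_2\kappa\rceil.$$

For a sufficiently large $C_0$, (8) gives $(J+1)D<N$.

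*Claim. Let $\lambda\le\nu\le2L$ and $D<K\le N$. Suppose that every eigenvalue of $A$ below $-\nu$ is $K$-good. Then every $z\in[-\nu,0]$ with $\lambda-z\ge\nu/2$ is $(K-D)$-good.*

The claim implies the theorem. Its hypothesis is vacuous for $\nu=2^J\lambda$ and $K=N$. Its conclusion covers $[-\nu,-\nu/2)$, so the hypothesis passes from $(\nu,K)$ to $(\nu/2,K-D)$. When $\nu=\lambda$, the conclusion covers $z=0$. Thus zero is $1$-good, and (22) gives the contradiction $1\le(\eta/\kappa)\sqrt{2\kappa}<1$.

We prove the claim in three parts.

*Part 1: removing the eigenvalues below $-\nu$.* Let $A'$ be obtained from $A$ by replacing these eigenvalues by zero. We show that

$$\sum_{k<K}\|h_k-A'p_k\|_{H^{-1}}^2\le36N\eta^2.\tag{24}$$

If $A'=A$, this follows from (21). Otherwise $H=\lambda I$.

Let $w$ be a unit eigenvector of $A$ with eigenvalue $\mu$. Put $u=Q^Tw$, and define $\zeta\in R^N$ by $\zeta_k=w^Tr_k$ for $k<N$ and $\zeta_N=0$. For $k<K$, the component $w^T(h_k-A'p_k)$ equals $\zeta_k$ if $\mu\ge-\nu$, and it equals $(Bu)_k$ if $\mu<-\nu$.

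Consider the second case. The vectors $Bu-\mu B^{-T}u$ and $\zeta$ agree in their first $N-1$ entries. Since $B^T$ is lower triangular, so do $(T-\mu I)u$ and $B^T\zeta$. Hence

$$u=u'+c\,\pi(\mu),\qquad u'=(T-\mu I)^{-1}B^T\zeta,$$

for some scalar $c$. Since $\mu<0$, we have $\|Bu'\|\le\|\zeta\|$. By (20), $\|u'\|\le\lambda^{-1/2}\|\zeta\|$, and so

$$|c|\,\|\pi(\mu)\|\le\|u\|+\lambda^{-1/2}\|\zeta\|.$$

The vectors $B\pi(\mu)$ and $\mu B^{-T}\pi(\mu)$ also agree in their first $N-1$ entries. Triangularity, (20), and (23) give

$$\|(B\pi(\mu))_{\le K-1}\|\le L\lambda^{-1/2}\|\pi(\mu)_{\le K}\|\le\eta\lambda^{1/2}\|\pi(\mu)\|.$$

Thus, in both cases,

$$\Bigl(\sum_{k<K}|w^T(h_k-A'p_k)|^2\Bigr)^{1/2}\le2\|\zeta\|+\eta\lambda^{1/2}\|u\|.$$

As $w$ runs through an orthonormal eigenbasis, $\sum\|\zeta\|^2\le4N\eta^2\lambda$ and $\sum\|u\|^2=\|Q\|_F^2\le5N/4$. Minkowski's inequality proves (24).

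*Part 2: passing to an exact recurrence.* We have $A'+2\nu I\succeq H$. Let $\tilde B$ be the Cholesky factor of $T+2\nu I$. By Lemma 2 and (21), Lemma 4 applies with $\rho=O(N\eta)$. It gives $\tilde\gamma_k=1+O(N^2\eta)$ and $\tilde l_k=O(N^2\eta)$. Furthermore,

$$Q\tilde B^T-(A'+2\nu I)Q\tilde B^{-1}=(QB^T-A'P)B\tilde B^{-1}.$$

The matrix $B\tilde B^{-1}$ is upper triangular and has norm at most one. By (24), each of the first $K-1$ columns on the left has $(A'+2\nu I)^{-1}$-norm at most $6\sqrt N\eta$.

Apply Theorem 6 to $A'+2\nu I$, the first $K$ columns of $Q$, and the leading block of $\tilde B$ of order $K$. Here $K^3\rho=O(N^5\eta)=O(c_0)$. For small $c_0$, the relative spectral error is therefore at most $1/4$.

Fix $z$ as in the claim, and put $\mathcal A=\hat A-(2\nu+z)I$. If $T_K$ is the leading block of $T$ of order $K$, then

$$\mathcal A\hat V\phi=\hat V(T_K-zI)\phi\qquad\text{whenever }\phi_K=0.\tag{25}$$

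Every spectral point of $\mathcal A$ has the form $(1+\vartheta)(\mu+2\nu)-2\nu-z$, where $|\vartheta|\le1/4$ and $\mu$ is an eigenvalue of $A'$. It is at most $7\nu$ if $\mu\le4\nu$, and it lies in $[\mu/2,2\mu]$ otherwise. So the spectrum in $[\nu/4,\infty)$ is covered by

$$[\nu/4,7\nu]\qquad\text{and}\qquad[\mu_j/(2\omega),2\mu_j],\quad1\le j\le m.$$

These intervals have ratio at most $28\omega$, and their right endpoints lie in $[2\lambda,14L]$. Lemma 7 supplies a polynomial $\mathsf p$ of degree $D-1$ with $\mathsf p(0)=1$ and $|\mathsf p|\le\tau$ on all of them.

*Part 3: growth of $\pi(z)$.* Put $\phi=\pi(z)_{\le K-D}$ and $\chi=\mathsf p(T-zI)\phi$. The vector $\chi$ is supported in the first $K-1$ entries. Regarding both as vectors of $R^K$, we obtain $\hat V\chi=\mathsf p(\mathcal A)\hat V\phi$ from (25). By (20) and the choice of $z$, we have $T-zI\succeq(\nu/2)I$. Therefore

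$$\frac\nu4\|\chi\|^2\le\chi^T\Bigl(T-zI-\frac\nu4I\Bigr)\chi=\Bigl\langle\hat V\phi,\Bigl(\mathcal A-\frac\nu4I\Bigr)\mathsf p(\mathcal A)^2\hat V\phi\Bigr\rangle\le14L\tau^2\|\phi\|^2.$$

In the last step, the spectrum below $\nu/4$ makes a nonpositive contribution. It follows that $\|\chi\|\le8\sqrt\kappa\,\tau\|\phi\|=(\eta/\kappa)\|\phi\|$.

Finally, $\pi(z)^T(T-zI)x=0$ whenever $x_N=0$. Since $\mathsf p(0)=1$,

$$\|\phi\|^2=\pi(z)^T\phi=\pi(z)^T\chi\le\frac\eta\kappa\|\pi(z)\|\,\|\phi\|.$$

Thus $z$ is $(K-D)$-good. This proves the claim and the theorem. □

**Corollary 9.** *Suppose that Assumption A holds and that $(N,\sigma)$ is admissible for $\lambda$. Consider a complete cycle with $\|g_k\|\ge\varepsilon>0$ for $k\le N$. Let $A=\nabla^2f(x_1)$, and choose $H$ as in Theorem 8. If $f$ is twice continuously differentiable on the ball $\|x-x_1\|\le r$ and satisfies*

$$-\eta H\preceq\nabla^2f(x)-A\preceq\eta H\tag{26}$$

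*there, then*

$$f(x_1)-f(x_{N+1})\ge\frac{\delta\varepsilon}{2N}\min\Bigl\{\frac\varepsilon\lambda,\,r\Bigr\}.\tag{27}$$

*Proof.* If all points of the cycle lie in the ball, integrating (26) along each step gives (18), and Theorem 8 applies. Otherwise (10) gives

$$r\le\sum_k\|s_k\|\le a\sqrt{2b}\le\frac a\varepsilon\sqrt{5N/2}.$$

The last inequality in (10) then yields (27), since $N\ge2$. □

*3.4. Complexity Bounds.* We return to the original numbering of the iterates. Put $f^*=\inf f$ and $\Delta=f(x_1)-f^*$.

**Theorem 10.** *Suppose that Assumption A holds and that $\nabla^2f$ is Lipschitz continuous on $R^n$ with constant $M>0$. Let $(N,\sigma)$ be admissible for $\lambda=\sqrt{M\varepsilon}$. Then Algorithm 1 produces a point with $\|g_k\|\le\varepsilon$ within*

$$N+\frac{2N^7}{c_0\delta}\,\frac{\sqrt M\,\Delta}{\varepsilon^{3/2}}\tag{28}$$

*iterations.*

*Proof.* Condition (26) holds with $H=\lambda I$ and $r=\eta\lambda/M$. By (27), every complete cycle whose gradient norms exceed $\varepsilon$ decreases $f$ by at least $\delta\eta\varepsilon^{3/2}/(2N\sqrt M)$. The total decrease is at most $\Delta$, and each cycle has $N$ steps. □

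**Theorem 11.** *Suppose that Assumption A holds, that $f$ is convex on $R^n$, and that its third derivative is Lipschitz continuous with constant $M>0$. Suppose that $\Gamma$ lies within distance $D_0$ of a minimizer. Let $0<\varepsilon<\Delta$, and let $(N,\sigma)$ be admissible for $M^{1/3}(\varepsilon/D_0)^{2/3}$. Then Algorithm 1 reaches $f(x_k)-f^*\le\varepsilon$ within*

$$\frac{10N^7}{c_0\delta}\Bigl(\frac{MD_0^4}\varepsilon\Bigr)^{1/3}+N\Bigl\lceil\log_2\frac\Delta\varepsilon\Bigr\rceil\tag{29}$$

*iterations.*

*Proof.* We use an observation of Nesterov [14]. Put $A=\nabla^2f(x)$ and $E=\nabla^3f(x)[h]$. For every real $\tau$,

$$\|\nabla^2f(x+\tau h)-A-\tau E\|\le\tfrac12M\tau^2\|h\|^2.$$

Taking $\tau=\mp1/\eta$ and using convexity gives $\pm E\preceq\eta A+M\|h\|^2I/(2\eta)$. Taking $\tau=1$ then gives

$$\pm(\nabla^2f(x+h)-A)\preceq\eta A+\frac{M\|h\|^2}\eta I.$$

Thus, for every $\lambda>0$, (26) holds with $H=A+\lambda I$ and $r=\eta\sqrt{\lambda/M}$.

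Suppose that a cycle ends with $f-f^*>F\ge\varepsilon$. By convexity, all its gradient norms are at least $F/D_0$. Admissibility persists when $\lambda$ increases, so we may use (27) with $\lambda=M^{1/3}(F/D_0)^{2/3}$. The decrease in this cycle is at least

$$\frac{\delta\eta}{2N}\,F^{4/3}(MD_0^4)^{-1/3}.$$

Hence at most $1+2N(\delta\eta)^{-1}(MD_0^4/F)^{1/3}$ cycles begin with $f-f^*\in(F,2F]$. Sum over $F=2^i\varepsilon<\Delta$, and use $\sum_{i\ge0}2^{-i/3}<5$. □

Recall that a convex $C^3$ function on an open convex set is *standard self-concordant* if it tends to infinity at the boundary and

$$|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad\|h\|_x^2:=h^T\nabla^2f(x)h.$$

We set $f=+\infty$ outside its domain. We use two standard facts [15, Section 4.1]. If $r=\|h\|_x<1$, then $x+h$ is in the domain and

$$(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-r)^{-2}\nabla^2f(x).\tag{30}$$

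For all $x$ and $x+h$ in the domain,

$$h^T(\nabla f(x+h)-\nabla f(x))\ge\frac{\|h\|_x^2}{1+\|h\|_x}.\tag{31}$$

**Theorem 12.** *Suppose that Assumption A holds, that $f$ is standard self-concordant, and that $\nabla^2f\succeq\mu I$ on $\Gamma$ with $\mu>0$. Let $(N,\sigma)$ be admissible for $\lambda=\delta\mu/N$. For $0<\varepsilon<\Delta$, Algorithm 1 reaches $f(x_k)-f^*\le\varepsilon$ within*

$$\frac{256N^{13}}{c_0^2\delta}\,\Delta+N\Bigl\lceil\log_2\frac\Delta\varepsilon\Bigr\rceil\tag{32}$$

*iterations.*

*Proof.* Consider one cycle, renumbered as before, and put $A=\nabla^2f(x_1)$.

Suppose first that all its points satisfy $\|x_k-x_1\|_A\le\eta/4$. Then (30) implies (18) with $H=A+\lambda I$. Strong convexity on the convex set $\Gamma$ and (19) give

$$f(x_{N+1})-f^*\le\frac1{2\mu}\min_{k\le N}\|g_k\|^2\le f(x_1)-f(x_{N+1}).\tag{33}$$

Such a cycle at least halves $f-f^*$.

Otherwise, consider the steps up to the first exit from this ellipsoid. One of them has $\|s_j\|_A\ge\eta/(4N)$. Since $x_j$ is in the ellipsoid, (30) gives $\|s_j\|_{x_j}\ge\eta/(8N)$. By (3) and (31),

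$$f(x_j)-f(x_{j+1})\ge\frac\delta2s_j^Ty_j\ge\frac{\delta\eta^2}{256N^2}.$$

Counting the two kinds of cycles proves (32). □

**Remark 13.** Take $\sigma=c_0N^{-5}$ and $\delta=\sigma/2$. For fixed $m$ and $\omega$, the least admissible $N$ is then polylogarithmic in all three theorems, which gives statements (i)-(iii) of the Introduction. In Theorem 12, it is at most a constant multiple of $\ln^{m+2}(2L/\mu)$.

The problem constants need not be known. Give the $j$th cycle a length equal to twice the largest power of two dividing $j$, and choose its $\sigma,\delta$ as above. The first $J$ cycles take $O(J\log(2J))$ steps. For each power of two $N\ge2$, at least $\lfloor J/N\rfloor$ of them have length $N$, and the others do not increase $f$. The three counting arguments therefore remain valid, at the cost of one more logarithmic factor.

## 4. Comparison with the MDL Method

We compare the methods by a worst-case analysis on

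$$f(x)=\tfrac12x^T\operatorname{diag}(\kappa,1)\,x,\qquad x\in R^2,\quad\kappa\ge2.\tag{34}$$

Here (18) holds with zero error. By (33), Algorithm 1 halves $f$ in every cycle for a suitable $N=O(\ln^4\kappa)$, with $\sigma=c_0N^{-5}$ and $\delta=\sigma/2$.

To describe one step, write $g=h(w,1)^T$ with $h>0$. Let $d$ be a positive multiple of $-(u,1)^T$, where $wu+1>0$, and write the step as $s=-(h\tau/\kappa)(u,1)^T$. We prescribe the next gradient slope $w_+$. With $\rho=h_+/h$ and $\ell=g_+^Td/g^Td$, direct calculation gives

$$\tau=\frac{w-w_+}{u-w_+/\kappa},\qquad\rho=1-\frac\tau\kappa,\qquad\ell=\rho\,\frac{w_+u+1}{wu+1}.\tag{35}$$

On a quadratic, $f(x+s)-f(x)=\frac12(1+\ell)g^Ts$. Thus, for $\delta<\sigma\le1/3$, the step satisfies (3) whenever $\tau>0$ and $|\ell|\le\sigma$.

Let $\psi=1-\cos\theta$ for MDL, and let $\psi=1$, $t=0$ for DY. The next direction is $-h_+(w_++\chi u,\,1+\chi)^T$, where

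$$\chi=\frac{\psi\rho(1+w_+^2)}{(1-\ell)(wu+1)}+\frac{t\ell\tau}{\kappa\rho(1-\ell)},\qquad u_+=\frac{w_++\chi u}{1+\chi}.\tag{36}$$

Below, $X\simeq Y$ means $X=(1+O(\xi))Y$ as $\xi\to0$.

**Theorem 14.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\delta<\sigma\le1/3$ and $t\ge0$, put $\xi=c_1\sigma$, and let $\kappa\ge(1+t)\xi^{-14}$. Apply MDL to (34), either without restarts or with any restart period $N\ge6$. There are a starting point with $f(x_1)\le1$ and steps satisfying (3) such that*

$$\|g_k\|\ge\tfrac12,\qquad f(x_k)\ge\tfrac18\qquad\text{for all }k\le\tfrac14\xi^6\kappa.\tag{37}$$

*Proof.* First set $1/\kappa=0$ in (35) and (36). Put

$$\varrho=\sqrt{\frac{1+w_+^2}{1+w^2}},\qquad\vartheta=\arctan w-\arctan w_+.$$

Since $(1-\ell)(wu+1)=(w-w_+)u$ and $\psi=1-\cos\vartheta$, we obtain

$$\chi u=\varrho\tan\frac\vartheta2,\qquad w_++\chi u=\frac{(ww_++1)(1-\varrho)}{w-w_+}.\tag{38}$$

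Let state I be given by $w=\xi$ and $|u/\xi-1|\le2\xi$. Starting from this state, prescribe $w_+$ as in Table 1.

Table 1: Moves of the MDL method. The column $w_+$ is exact, and the last three columns hold in the sense of $\simeq$.

| Move | $w_+$ | $\tau$ | $\chi$ | $u_+$ |
|---|---|---|---|---|
| I → II | $-\xi^{-1}-1$ | $\xi^{-2}$ | $\xi^{-2}$ | $\xi^3$ |
| II → III | $-\xi^{-3}$ | $\xi^{-6}$ | $\xi^{-4}/2$ | $-2\xi$ |
| III → I | $\xi$ | $\xi^{-4}/2$ | $\xi^2/2$ | $\xi$ |
| III → IV | $-\xi^{-2}$ | $\xi^{-4}/2$ | $\xi^2/4$ | $-\xi^{-2}$ |
| IV → I | $\xi$ | $1$ | $\xi^4$ | $\xi$ |

To verify the table, use the first identity in (38). In the five rows it gives, respectively,

$$\chi u\simeq\xi^{-1},\quad\tfrac12\xi^{-1},\quad-\xi^3,\quad-\tfrac12\xi^3,\quad-\xi^2.$$

Cancellation in $w_++\chi u$ occurs only in the first row. There $ww_++1=-\xi$, and the second identity in (38) gives $w_++\chi u\simeq\xi$. In every row, $wu+1>0$, $\tau>0$, and $\ell=O(\xi)$.

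On returning to I, the ratio $u_+/\xi$ equals $1+O(\xi^2)$ in the third row and $1-\xi+O(\xi^2)$ in the fifth. Thus state I is recovered for small $\xi$, and the errors do not accumulate.

Now let $\kappa\ge(1+t)\xi^{-14}$. For given $w,u,w_+$ as in the table, $\tau$, $\rho$, $\ell$, and the first term of $\chi$ change by factors $1+O(\xi^8)$. The second term of $\chi$ is $O(\xi^9)$. So $\chi$ changes by a factor $1+O(\xi^5)$. The cancellation in the first row amplifies this by $O(\xi^{-2})$, so $u_+$ changes by a factor $1+O(\xi^3)$. All the preceding estimates remain valid. For small $c_1$, every step satisfies (3) and has $\tau\le2\xi^{-6}$.

We have found loops of lengths three and four from I to I. Every $N\ge6$ is a sum of such lengths, so all restarts can be made to occur in state I. A restart sets $u=w=\xi$ and preserves that state.

Start with $g_1=(\xi,1)^T$, so that $f(x_1)\le1$. For $k\le\xi^6\kappa/4$, the second component of $g_k$ is at least $1-2k\xi^{-6}/\kappa\ge1/2$. This proves (37). □

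For fixed $t$ and the polylogarithmic parameters stated after (34), the lower bound in (37) is $\kappa^{1-o(1)}$. Under the same conditions, DY and FR reach $f\le1/16$ in $O(\ln^4\kappa)$ iterations.

The next result shows that the period and the line search tolerance cannot both be independent of the conditioning.

**Proposition 15.** *Fix $N\ge2$ and $0<\delta<\sigma\le1/3$. There is $c=c(N,\sigma)>0$ such that, for all sufficiently large $\kappa$, DY with restart period $N$ has a run on (34) that satisfies (3), starts with $f(x_1)\le1$, and has $f(x_k)\ge1/8$ for all $k\le c\kappa$.*

*Proof.* For DY with $1/\kappa=0$, (36) becomes

$$u_+=\frac{u(ww_++1)}{u(w-w_+)+1+w_+^2}.$$

Prescribe $w_j=\xi^{j-N}$ for $1\le j<N$, then $w_N=-\xi-\xi^{N-1}$ and $w_{N+1}=w_1$. Starting from $u_1=w_1$, this recurrence gives $u_j\simeq w_j$ for $j<N$ and $u_N\simeq-\xi^{N-1}$. By (35) and (36), every step has $wu+1>0$, $\tau>0$, $\chi>0$, and $\ell=O(\xi)$.

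Fix $\xi$ so small that $|\ell|<\sigma$ in all $N$ steps. By continuity, these strict inequalities persist for large $\kappa$, and $\tau$ is bounded independently of $\kappa$. After the restart, the same slopes can be repeated. Each step multiplies $h$ by $1-\tau/\kappa$, so the result follows by starting with $h=1$. □

## 5. Conclusions

When the Hessian has few scales, a sufficiently long and accurate cycle of DY or FR can take the place of a regularized Newton step in global complexity arguments. The reason is that these recurrences are stable in a relative sense at all scales simultaneously. Our comparisons are as follows.

(a) *DY and FR versus Newton-type methods.* Under Assumption A and (8), with $m$ and $\omega$ fixed, the orders in Theorems 10-12 agree, up to logarithmic factors, with those of the cubic Newton, basic third-order tensor, and damped Newton methods. Only function values, gradients, and $O(n)$ storage are used.

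(b) *DY and FR versus MDL.* The angle factor discards most of the previous direction when consecutive gradients are nearly parallel. In the move II → III of Table 1, that direction is almost the eigenvector of the small eigenvalue. Discarding it repeatedly raises the worst-case cost from polylogarithmic to almost linear in $\kappa$. This concerns the worst admissible steps and does not contradict the experiments in [5].

(c) *Limitations.* The bounds count iterations, not the evaluations inside the line search. They grow exponentially with $m$, and the powers of $N$ have not been optimized, so (8) is not a practical parameter recommendation. We have not determined whether a constant $\sigma$ suffices, or whether the Polak-Ribière and Hestenes-Stiefel methods admit similar bounds.
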